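# The Harmonic Threshold in Desk-Rejections: Exact Limits of Fairness Optimization under Submission Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao et al. proposed to enforce submission limits by maximizing the average fraction of papers that authors keep, and claimed that a linear program solves this problem exactly. The claim is false, and we determine how much of it can be saved. Let a paper with $k$ authors cost each of them $f(k)\le 1$ out of a budget $x>1$. Assuming $\mathsf{NP}\ne\mathsf{RP}$, we prove that a constant fraction of the optimum can be found efficiently if and only if $f(k)=O(1/\log k)$. The boundary case is the harmonic quota $f(k)=1/H_k$, which Shah recently derived from incentive considerations. For this quota and every $x\ge25$, the integrality gap and the best polynomial-time approximation ratio both equal the root $\lambda\in(0,1)$ of
$$\lambda-1-\ln\lambda=1/x .$$
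The same value is exact for every $x\ge1$ if a budget may be overdrawn by less than one paper. Team sizes may be mixed and unbounded. The optimal ratio is attained by the conventional first-come rule, run in a suitable random order.

## 1 Introduction

**Table 1.** The best worst-case fraction of the optimal retention (Theorem 4.1). Here $\lambda(x)=1-\sqrt{2/x}+O(1/x)$.

| Charge for a $k$-author paper | Budget | Best fraction |
|---|---|---|
| not $O(1/\log k)$, e.g. a flat limit | $x\ge1$ | $0$ |
| $O(1/\log k)$ | $x>1$ | a positive constant |
| $1/H_k$ | $x\ge25$ | exactly $\lambda(x)$ |
| $1/H_k$, overdraft below one paper | $x\ge1$ | exactly $\lambda(x)$ |

Many AI conferences cap the number of submissions per author. When one author exceeds the cap, her coauthors lose papers too. Cao et al. [CLL+25] measured this harm by the fraction of each author's papers that are rejected, and proposed to minimize its average. Their main algorithmic claim, Theorem 5.16 in the February 2025 version, is that a linear program (LP) finds the optimum.

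Their proof assumes that the vertices of the LP are integral, which fails already with three authors (Section 6). For a flat limit, no constant fraction of the LP value is attainable in general. However, a conference need not count all papers equally. Shah [Sha26] studied quotas that charge less for papers with more authors. In a standard model of author credit, he showed that resistance to padded author lists requires $f(k)\ge f(1)/H_k$, where $H_k$ is the harmonic number.

We ask for which quotas the approach of [CLL+25] can be repaired, and how well. Our contributions are:

- **A lower bound for every quota.** We construct integrality gaps and prove NP-hardness with the same constant. A constant ratio requires $f(k)=O(1/H_k)$. Up to constant factors, the harmonic rate is therefore the only one that meets both Shah's condition and ours.
- **The exact constant at the boundary.** For the harmonic quota, we give an algorithm that meets the lower bound with no loss. It keeps each paper with probability at least $\lambda(x)$ times its LP value.
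- **Optimality of the conventional rule.** The algorithm uses the LP only to draw a submission order, and then applies the first-come rule. No efficient replacement for that rule has a better worst-case ratio.

**Roadmap.** Section 2 discusses earlier work and Section 3 defines the problem. Section 4 states the main theorem and the lower bounds. Section 5 gives the algorithm, Section 6 gives examples, and Section 7 concludes. The appendix contains the remaining proofs.

## 2 Related Works

### 2.1 Submission Limits

The model and objective are from [CLL+25]. Li, Song and Zhang [LSZ25] round an LP to keep many papers under a flat limit, and evaluate the method on ICLR data. Charges that depend on team size are from [Sha26], which studies their design rather than the choice of papers to reject. Shah's rule also allows a constant term in the charge. We call the case without that term *harmonic*. A positive constant term puts the rule in the first row of Table 1.

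### 2.2 Rounding of Packing Programs

Our problem is a packing integer program. Randomized rounding is due to [RT87], and its analysis through positive correlation to [Sri99]. Sampling followed by conflict removal is developed in [BKNS12, CVZ14, BSSX17].

With at most $k$ authors per paper and budget $x$, Bansal et al. [BKNS12] obtain a fraction $\Omega(k^{-1/\lfloor x\rfloor})$ of the LP value. This is tight up to a constant for general programs. Chekuri, Quanrud and Torres [CQT19] give bounds in terms of the largest column sum, which is $k/H_k$ for the harmonic quota. Both guarantees tend to zero as teams grow. We know of no earlier constant guarantee for this quota.

Our algorithm also uses one shared exponential variable to recover slack in a Chernoff bound. This step is related to Lundberg's ruin inequality and to the randomized Markov inequality of [RM23].

### 2.3 Hardness of Packing

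Chekuri and Khanna [CK04] showed that packing with a fixed capacity has no constant approximation, so the flat case of Table 1 is essentially known. For unit capacity and $k$ constraints per item, see [LST24]. We need a sharp constant when the capacity grows like $\log k$. Our reduction adapts the partition systems of [LY94, Fei98] from covering to this regime.

## 3 Preliminary

### 3.1 Notations

Write $[n]=\{1,\dots,n\}$ and $H_k=\sum_{i=1}^k1/i$. The function
$$I(\mu):=\mu-1-\ln\mu$$
is convex and decreasing on $(0,1]$, and satisfies $(1-\mu)^2/2\le I(\mu)\le-\ln\mu$. For $y>0$, let $\lambda(y)\in(0,1)$ solve $I(\lambda)=1/y$. In terms of the Lambert function, $\lambda(y)=-W_0(-e^{-1-1/y})$. This function is increasing, and we set $\lambda(0)=0$ and $\lambda(\infty)=1$.

Let $B(w):=w/(e^w-1)$, with $B(0)=1$. It is convex and decreasing on $[0,\infty)$, and $1-w/2\le B(w)\le1/(1+w/2)$.

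### 3.2 Problem Formulation

**Definition 3.1 (Charged Submission Limit Problem).** There are $n$ authors and $m$ papers. Author $i$ has a nonempty set $P_i$ of papers, and paper $j$ has a nonempty set $A_j$ of authors. Fix a rational budget $x\ge1$ and a *charge rule* $f:\mathbb N_+\to(0,1]$, with $f(k)$ rational and computable in time polynomial in $k$. Put $f_j=f(|A_j|)$.

The *load* of author $i$ under a set $S$ of kept papers is $\sum_{j\in S\cap P_i}f_j$.

- $S$ is *feasible* if every load is at most $x$.
- $S$ is *nearly feasible* if every author with load above $x$ has a kept paper whose removal takes her load strictly below $x$.

The setting of [CLL+25] is the *flat rule* $f\equiv1$ with integer $x$, where these two notions coincide. The *harmonic rule* is $f(k)=1/H_k$.

**Definition 3.2 (Retention).** With $w_j:=\sum_{i\in A_j}1/|P_i|$, let
$$\mathrm{Ret}(S):=\frac1n\sum_{i}\frac{|S\cap P_i|}{|P_i|}=\frac1n\sum_{j\in S}w_j .$$
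The group fairness cost of [CLL+25] is $\zeta_{\rm group}=1-\mathrm{Ret}$. Let $\mathrm{OPT}$ and $\mathrm{OPT}^+$ be the largest retention of a feasible and of a nearly feasible set. Their relaxation, with charges added, is
$$\mathrm{LP}:=\max\Big\{\frac1n\sum_jw_jr_j\ :\ r\in[0,1]^m,\ \sum_{j\in P_i}f_jr_j\le x\ \text{ for all } i\Big\}.$$

**Definition 3.3 (Thresholds).** Let $\mathrm{gap}(f,x)$ be the infimum of $\mathrm{OPT}/\mathrm{LP}$ over all instances. Let $\mathrm{apx}(f,x)$ be the supremum of all $\rho$ for which a randomized polynomial-time algorithm always returns a feasible $S$, with $\mathbb E\,\mathrm{Ret}(S)\ge\rho\,\mathrm{OPT}$.

Define $\mathrm{gap}^+$ and $\mathrm{apx}^+$ by allowing nearly feasible sets, with the same benchmarks $\mathrm{LP}$ and $\mathrm{OPT}$.

## 4 The Harmonic Threshold

### 4.1 Main Result

**Theorem 4.1.** The following statements hold. The upper bounds on $\mathrm{apx}$ and $\mathrm{apx}^+$ assume $\mathsf{NP}\neq\mathsf{RP}$, and the rest is unconditional.

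- **Part 1.** For the harmonic rule and every $x\ge25$, we have $\mathrm{gap}=\mathrm{apx}=\lambda(x)$.
- **Part 2.** For the harmonic rule and every $x\ge1$, we have $\mathrm{gap}^+=\mathrm{apx}^+=\lambda(x)$.
- **Part 3.** For any rule, let $\kappa=\sup_kf(k)H_k$ and $\kappa_\infty=\limsup_kf(k)H_k$. For every $x\ge1$, both $\mathrm{gap}$ and $\mathrm{apx}$ lie between
$$\Big(1-\frac1x\Big)\lambda\Big(\frac{x-1}{\kappa}\Big)\qquad\text{and}\qquad\lambda\Big(\frac{x}{\kappa_\infty}\Big).$$
In particular, for $x>1$ they are positive if and only if $f(k)=O(1/\log k)$.

*Proof.* The upper bounds are Corollary 4.4. For the lower bounds, apply Theorem 5.1 to an optimal LP solution. For Part 3, we may assume $x>1$ and $\kappa<\infty$. We then divide all charges and the budget by $\kappa$, and take $\phi=1/\kappa$. ∎

The loss also appears as an additive error in the original fairness metric.

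**Proposition 4.2 (proved in Appendix A.4).** For the harmonic rule and $x\ge25$, the worst-case amount by which the LP underestimates the optimal $\zeta_{\rm group}$ satisfies
$$\frac1{6\sqrt x}\le\sup\,(\mathrm{LP}-\mathrm{OPT})\le\sqrt{2/x}.$$

### 4.2 Hardness with Large Teams

When all teams have the same size, every charge rule acts as a flat limit. Write $\mathrm{OPT}_b$ and $\mathrm{LP}_b$ for the values under the flat limit $b$.

**Theorem 4.3 (proved in Appendix A).** For every $\varepsilon>0$ there is $k_0$ with the following property. Fix integers $k\ge k_0$ and $b\ge1$ such that $\lambda:=\lambda(b/H_k)<1-\varepsilon$. Among instances with exactly $k$ authors per paper:

- **Part 1.** Some instance has $\mathrm{OPT}_{b+1}\le(\lambda+\varepsilon)\mathrm{LP}_b$.
- **Part 2.** Given an instance and a rational $R\ge1/n$, it is NP-hard to distinguish $\mathrm{OPT}_b\ge R$ from $\mathrm{OPT}_{b+1}\le(\lambda+\varepsilon)R$.

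**Corollary 4.4.** For every rule and every $x\ge1$, we have $\mathrm{gap},\mathrm{gap}^+\le\lambda(x/\kappa_\infty)$. If $\mathsf{NP}\ne\mathsf{RP}$, the same bound holds for $\mathrm{apx}$ and $\mathrm{apx}^+$.

*Proof.* A one-paper instance shows that all four quantities are at most $1$, so assume $\kappa_\infty>0$. On instances with $k$ authors per paper, put $b=\lfloor x/f(k)\rfloor\ge1$. Then
$$\mathrm{OPT}=\mathrm{OPT}_b,\qquad \mathrm{OPT}^+\le\mathrm{OPT}_{b+1},\qquad \mathrm{LP}\ge\mathrm{LP}_b.$$
Also $\lambda(b/H_k)\le\lambda(x/(f(k)H_k))$, and the right side tends to $\lambda(x/\kappa_\infty)<1$ along a subsequence. Part 1 of Theorem 4.3 gives the gap bounds.

Now suppose an algorithm has expected ratio at least $\lambda(b/H_k)+2\varepsilon$. Retention is at most $1$. So on a yes-instance of Part 2, its output exceeds $(\lambda(b/H_k)+\varepsilon)R$ with probability at least $\varepsilon/n$. On a no-instance it never does. Repetition gives $\mathsf{NP}=\mathsf{RP}$. ∎

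## 5 Optimal Desk-Rejection by Reordering

### 5.1 The Algorithm

The main difficulty is that teams of different sizes share the same budgets. A paper with $k$ authors needs each of them to be over budget with probability about $1/k$. Small-team papers, however, make the loads fluctuate in large steps. We choose priorities that control each load at every probability scale at once.

**Algorithm 1 (Reordered desk-rejection).** The input is an LP-feasible vector $r$ and a parameter $t>1/x$. Set $c=1-1/(tx)$.

1. Draw one shared variable $\xi\sim\mathrm{Exp}(1)$. For each paper, draw $u_j\sim\mathrm{Unif}[0,1]$ and $\omega_j\sim\mathrm{Exp}(1)$. All draws are independent.
2. Give paper $j$ the priority $\tau_j=\max\{\tau'_j,\tau''_j\}$, where
$$\tau_j'=\sup\big(\{0\}\cup\{z>0:u_j\le c\,r_jB(tf_jz)\}\big),\qquad \tau_j''=\frac1{tf_j}\ln\Big(1+\frac{\xi r_jf_j}{x\,\omega_j}\Big).$$
3. Scan the papers in decreasing priority, breaking ties arbitrarily.
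   - In *strict mode*, keep $j$ if all its authors have current load at most $x-f_j$.
   - In *lenient mode*, keep $j$ if all its authors have current load below $x$.

Strict mode returns a feasible set, and lenient mode returns a nearly feasible set. For a flat limit, both versions of Step 3 are the conventional rule, Algorithm 2 of [CLL+25].

### 5.2 The Guarantee

**Theorem 5.1 (proved in Appendix B).** Let $x>0$, and let the charges be positive numbers with $f_jH_{|A_j|}\le1$. Let $r$ be LP-feasible. For a suitable $t$, Algorithm 1 keeps every paper $j$ with probability at least:

- **Part 1.** $\lambda(x)\,r_j$ in lenient mode.
- **Part 2.** $(1-\phi/x)\,\lambda(x-\phi)\,r_j$ in strict mode, if all charges are at most $\phi<x$.
- **Part 3.** $\lambda(x)\,r_j$ in strict mode, if $x\ge25$.

The harmonic number enters as follows. The priorities ensure that an author's budget fills up above priority $z$ with probability at most $e^{-z}$. These events are positively correlated. So the highest such priority among $k$ authors is dominated by the maximum of $k$ independent exponentials, whose mean is $H_k$. This cancels the charge $1/H_k$ inside $B$, and convexity gives Part 1. In Part 3, the second priority $\tau''_j$ pays for the room that paper $j$ itself needs.

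**Remark 5.2.** The algorithm solves one LP and sorts the papers. We analyze it with real random variables. Sampling with polynomially many bits changes the probabilities by an exponentially small amount, which does not affect the suprema in Definition 3.3.

**Remark 5.3.** The guarantee holds for each paper. So under Part 1 or Part 3, every author keeps in expectation a $\lambda(x)$ fraction of her LP share. Theorem 4.3 shows that this factor cannot be improved for the harmonic rule, even on average over authors.

## 6 Case Study

**Example 6.1 (The LP is not exact).** Take the instance in Lemma A.6 of [CLL+25]: three authors, one paper for each pair, and flat limit $1$. Any two papers share an author, so $\mathrm{OPT}=1/3$. Adding the three LP constraints gives $r_1+r_2+r_3\le3/2$, with equality only at $r=(\frac12,\frac12,\frac12)$. Thus $\mathrm{LP}=1/2$. Their Algorithm 1 keeps only the papers with $r_j=1$, so it rejects everything.

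**Example 6.2 (Numerical values).** For the harmonic rule, Theorem 4.1 gives the following values, rounded to two digits.

| Budget $x$ | 7 | 10 | 25 | 50 |
|---|---|---|---|---|
| Upper bound, attained in lenient mode | 0.56 | 0.62 | 0.74 | 0.81 |
| Guarantee in strict mode | 0.45 | 0.54 | 0.74 | 0.81 |

## 7 Conclusion

Fair desk-rejection admits a constant approximation exactly when charges decay at least at the harmonic rate. At that rate, we found the best constant and showed that a reordered first-come rule attains it.

Two limitations remain. For strict budgets below $25$, our bounds do not meet. Also, the hard instances use very large teams, so better ratios may be possible when team sizes are capped.

# Appendix

**Roadmap.** Appendix A proves Theorem 4.3 and Proposition 4.2. Appendix B proves Theorem 5.1.

## A Missing Proofs in Section 4

### A.1 Parameters and Basic Lemmas

In the setting of Theorem 4.3, put
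$$\eta=\frac{\varepsilon}{20},\quad q=\lceil4/\eta^4\rceil,\quad g=\lceil(\lambda+\eta)q\rceil,\quad\mu=\frac gq,\quad s=b+2,\quad T=gs,\quad J=I(\mu)+\frac1g .$$
Then $2\le g<q$ and $\lambda+\eta\le\mu\le\lambda+2\eta$. In A.1–A.3, implied constants depend only on $\varepsilon$, and $k$ is large in terms of $\varepsilon$.

**Lemma A.1.** We have $T=O(\log k)$, $e^{sJ}=O(k^{1-\eta/2})$, and $(T+1)/(qb)\le\lambda+8\eta$.

*Proof.* Since $H_k/b=I(\lambda)\ge\eta^2/2$, both $b$ and $T$ are $O(\log k)$.

Convexity and $I(1)=0$ give $I(\mu)\le\frac{1-\mu}{1-\lambda}I(\lambda)\le(1-\eta)I(\lambda)$. Also $1/g\le\eta^3/4\le\eta I(\lambda)/2$. Hence $bJ\le(1-\eta/2)H_k$. As $J\le I(\eta)+1=O(1)$, the second claim follows.

Finally, $\lambda/b\le e^{-H_k/b}/b\le1/H_k$. Therefore
$$\frac{T+1}{qb}\le(\lambda+2\eta)\Big(1+\frac2b\Big)+\frac1q\le\lambda+6\eta+\frac2{H_k}+\frac1q\le\lambda+8\eta.\qquad∎$$

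**Lemma A.2.** Let $m_1,\dots,m_G$ be positive integers with sum $T$. Let $X_1,\dots,X_G$ be independent Bernoulli$(1/q)$ variables. Then
$$\Pr\Big[\sum_am_aX_a\ge s\Big]\ge p_0:=\frac{e^{-sJ}}{4qT^3}.$$

*Proof.* Put $p=1/q$, $\beta=1/g$ and $d=\lceil\beta G\rceil$. Condition on $\sum_aX_a=d$. The weighted sum is then an integer at most $T$ with mean $dT/G\ge s$. So it is at least $s$ with conditional probability at least $1/T$.

Let $Q_\beta$ and $Q_p$ be the binomial laws with $G$ trials and parameters $\beta$ and $p$. The mode $\lfloor(G+1)\beta\rfloor$ of $Q_\beta$ is $d-1$ or $d$, and has mass at least $1/(2T)$. Moreover,
$$\frac{Q_\beta(d)}{Q_\beta(d-1)}=\frac{(G-d+1)\beta}{d(1-\beta)}\ge\frac\beta T.$$
Thus $Q_\beta(d)\ge\beta/(2T^2)$.

Let $K=\beta\ln\frac\beta p+(1-\beta)\ln\frac{1-\beta}{1-p}\ge0$. Since $0\le d-\beta G<1$ and $p<\beta\le1/2$,
$$\frac{Q_p(d)}{Q_\beta(d)}=e^{-GK}\Big(\frac{p(1-\beta)}{\beta(1-p)}\Big)^{d-\beta G}\ge e^{-TK}\frac p{2\beta}.$$
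Using $\ln\frac{1-\beta}{1-p}\le-(\beta-p)$, we get
$$TK\le s\big[-\ln\mu-(1-1/g)(1-\mu)\big]\le sJ.$$
Multiplying the bounds proves the lemma. ∎

By Lemma A.1, $1/p_0=O(k^{1-\eta/2}\log^3k)$.

**Fact A.3 (Padding).** Suppose every paper has at most $\eta k$ authors. Delete authors with no papers, and add single-paper authors until each paper has exactly $k$ authors. For flat limits of at least $1$, this changes neither integral nor fractional feasibility. Afterwards, $(1-\eta)k\le w_j\le k$ for every $j$.

### A.2 The Integrality Gap

*Proof of Theorem 4.3, Part 1.* Take $M=\lceil\ln^2k\rceil$ papers. Draw $N=\lceil2M/p_0\rceil\le\eta k$ independent subsets, each containing each paper independently with probability $1/q$. Discard those larger than $(1+\eta)M/q$. By the Chernoff bound, a subset is discarded with probability at most $e^{-\eta^2M/(3q)}\le p_0/2$.

Fix a set of $T$ papers. By Lemma A.2, each draw survives and contains at least $s$ of these papers with probability at least $p_0/2$. All draws fail with probability at most $e^{-M}$. There are at most $2^M$ sets, so some outcome succeeds for every set of $T$ papers.

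Make each surviving subset the paper set of one author, and pad. Under the limit $b+1=s-1$, fewer than $T$ papers can be kept. The vector $r_j=qb/((1+\eta)M)\le1$ is fractionally feasible for the limit $b$. Hence
$$\frac{\mathrm{OPT}_{b+1}}{\mathrm{LP}_b}\le\frac{1+\eta}{1-\eta}\cdot\frac T{qb}\le\lambda+\varepsilon.\qquad∎$$

### A.3 NP-Hardness

A Label Cover instance consists of a biregular bipartite graph $(U,V,E)$, alphabets $\Sigma_U$ and $\Sigma_V$, and maps $\pi_{uv}:\Sigma_U\to\Sigma_V$ for $uv\in E$. A labeling $\ell$ satisfies $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$.

**Lemma A.4 ([ALM+98, Raz98, Fei98]).** There is an absolute constant $C$ such that the following holds for every fixed $\delta\in(0,1/2]$. On instances with degrees and alphabet sizes at most $\delta^{-C}$, it is NP-hard to distinguish two cases: some labeling satisfies all edges, or every labeling satisfies at most a $\delta$ fraction.

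*Proof of Theorem 4.3, Part 2.* Take $\delta=(qT)^{-3}$. All degrees and alphabet sizes are then $(\log k)^{O(1)}$.

**Step 1: A partition system.** Call the elements of $\Gamma=\Sigma_V\times[b]$ *colors*. A sequence $(\gamma_a,p_a)_{a\in[T]}$ in $\Gamma\times[q]$ is *consistent* if $\gamma_a=\gamma_{a'}$ implies $p_a=p_{a'}$. A map $\psi:\Gamma\to[q]$ *catches* the sequence if $\psi(\gamma_a)=p_a$ for at least $s$ indices $a$.

Apply Lemma A.2 to the multiplicities of the colors. It shows that a uniformly random map catches a given consistent sequence with probability at least $p_0$. There are at most $(q|\Gamma|)^T$ sequences. So some family $\Psi$ of at most $\lceil(1+T\ln(q|\Gamma|))/p_0\rceil$ maps catches all consistent sequences. As $k$ and $b$ are fixed, we find $\Psi$ in constant time.

**Step 2: The instance.** The papers are the triples $(u,\sigma,h)\in U\times\Sigma_U\times[b]$. At a neighbor $v$ of $u$, such a paper has color $(\pi_{uv}(\sigma),h)$.

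A *star* is a tuple $(v;u_1,\dots,u_q)$, where the $u_p$ are neighbors of $v$ and may repeat. For each star and each $\psi\in\Psi$, create an author with paper set
$$\{(u_p,\sigma,h):\ p\in[q],\ \psi(\pi_{u_pv}(\sigma),h)=p\}.$$
Each paper has at most $q\delta^{-Cq}|\Psi|\le k^{1-\eta/2}(\log k)^{O(1)}\le\eta k$ authors. Pad the instance, and set $R=(1-\eta)kb|U|/n$. The construction takes polynomial time.

**Step 3: Completeness.** Let $\ell$ satisfy all edges, and keep the $b|U|$ papers $(u,\ell(u),h)$. For each $h$, the author above keeps exactly one paper, at position $p=\psi(\ell(v),h)$. So she keeps $b$ papers, and $\mathrm{OPT}_b\ge R$.

**Step 4: Soundness.** Suppose no labeling satisfies more than a $\delta$ fraction of the edges. Let $S$ respect the limit $s-1$, and let $S_u$ be its papers with first coordinate $u$.

First, $|S_u|<T$ for all $u$. Otherwise, take a star with $u_1=u$, and list the colors of $T$ papers of $S_u$, each with position $1$. This sequence is consistent. A map that catches it gives an author with at least $s$ kept papers.

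Call a star *clean* if, for all $p\ne p'$, the sets $S_{u_p}$ and $S_{u_{p'}}$ share no color at $v$. A clean star has $\sum_p|S_{u_p}|<T$. Otherwise, choose $T$ pairs consisting of a position $p$ and a paper of $S_{u_p}$. By cleanness, these papers are distinct and their color–position sequence is consistent. This gives the same contradiction.

Now choose $v$ uniformly, and choose $u_1,\dots,u_q$ independently and uniformly among its neighbors. For $p\neq p'$, let $\chi$ be the probability that $S_{u_p}$ and $S_{u_{p'}}$ share a color. Consider the following random labeling, with arbitrary labels wherever a set is empty.

- Each $u$ takes the label of a random paper of $S_u$.
- Each $v$ independently picks a random neighbor $u'$ and a random paper of $S_{u'}$, and takes the projection of its label.

This labeling satisfies at least a $\chi/T^2$ fraction of the edges in expectation. Hence $\chi\le T^2\delta$, and the star is unclean with probability at most $q^2T^2\delta$. By biregularity, each $u_p$ is uniform in $U$. Therefore
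$$\frac{q|S|}{|U|}=\mathbb E\sum_p|S_{u_p}|\le T+qT\cdot q^2T^2\delta=T+1 .$$
Lemma A.1 gives $|S|\le(\lambda+8\eta)b|U|$. Thus $\mathrm{Ret}(S)\le k|S|/n\le(\lambda+\varepsilon)R$. ∎

### A.4 The Additive Gap

*Proof of Proposition 4.2.* Part 3 of Theorem 5.1 and $\mathrm{LP}\le1$ give $\mathrm{LP}-\mathrm{OPT}\le1-\lambda(x)\le\sqrt{2/x}$.

For the other bound, fix $x$ and let $k\to\infty$. Put $b=\lfloor xH_k\rfloor$, $\delta=1/(3\sqrt x)$ and $D=\lfloor2\delta b\rfloor$, and take $4b$ papers. We use the standard entropy bound $\binom Na\ge2^Ne^{-(2a-N)^2/N}/(N+1)$.

A uniformly random set of $2b$ papers meets a fixed set of $2b-D$ papers in exactly $b+1$ elements with probability
$$p=\frac{\binom{2b-D}{b+1}\binom{2b+D}{b-1}}{\binom{4b}{2b}}\ge\frac1{(4b+1)^2}\exp\Big(-\frac{4b(D+2)^2}{4b^2-D^2}\Big)\ge k^{-1/2-o(1)}.$$
The last step uses $4\delta^2/(1-\delta^2)\le1/(2x)$. By a union bound, there are $\lceil4b/p\rceil=o(k)$ authors, each with $2b$ papers, who make every set of $2b-D$ papers violate the limit $b$.

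Pad every paper to $k$ authors. All weights are now $(1-o(1))k$, and they sum to $n$. So $\mathrm{OPT}\le(1-\delta)/2+o(1)$. The vector $r\equiv1/2$ shows that $\mathrm{LP}\ge1/2$. ∎

## B Missing Proofs in Section 5

### B.1 The Load above a Given Priority

**Lemma B.1.** Let $\theta>0$. Consider finitely many independent exponential clocks with rates $\nu_l\ge0$ and weights $f_l>0$, such that $\sum_l\nu_l(e^{\theta f_l}-1)\le1$. Let $L''$ be the total weight of the clocks that ring by an independent time $\xi\sim\mathrm{Exp}(1)$. Then $\Pr[L''\ge y]\le e^{-\theta y}$ for every real $y$.

*Proof.* The claim is trivial if $y\le0$ or there are no clocks. Otherwise, use induction on the number of clocks. If $\xi$ comes first, then $L''=0<y$. Clock $l$ comes first with probability $\nu_l/(1+\sum_{l'}\nu_{l'})$. By memorylessness and the induction hypothesis,
$$\Pr[L''\ge y]\le\frac{\sum_l\nu_le^{-\theta(y-f_l)}}{1+\sum_l\nu_l}\le e^{-\theta y}.\qquad∎$$

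From now on, fix a paper $j$ with $r_j>0$ and $k$ authors. Abbreviate $r=r_j$ and $f=f_j$. For $i\in A_j$ and $z>0$, let
$$L_i(z):=\sum_{l\in P_i\setminus\{j\}}f_l\,\mathbf 1[\tau_l\ge z].$$

**Lemma B.2.** For every real $y$,
$$\Pr[L_i(z)\ge y]\le\exp\big(-tz\,(y-c(x-rf))\big).$$

*Proof.* Put $\theta=tz$. All sums below run over $l\in P_i\setminus\{j\}$, so $\sum_lr_lf_l\le x-rf$. Define $L'$ and $L''$ like $L_i(z)$, using $\tau'$ and $\tau''$ respectively. They are independent, and $L_i(z)\le L'+L''$.

The events $\tau'_l\ge z$ are independent, with probabilities $cr_lB(\theta f_l)$. Hence
$$\mathbb Ee^{\theta L'}\le\exp\Big(\sum_lcr_lB(\theta f_l)(e^{\theta f_l}-1)\Big)=\exp\Big(c\theta\sum_lr_lf_l\Big)\le e^{c\theta(x-rf)}.$$

Next, $\tau_l''\ge z$ holds exactly when $\omega_l\le\xi\nu_l$, where $\nu_l=r_lf_l/(x(e^{\theta f_l}-1))$. These rates satisfy the hypothesis of Lemma B.1. Conditioning on $L'$ gives
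$$\Pr[L'+L''\ge y]\le e^{-\theta y}\,\mathbb Ee^{\theta L'}.\qquad∎$$

### B.2 The Probability of Keeping a Paper

Define $y$ and $\alpha$ according to the mode:

- In lenient mode, $y=x$ and $\alpha=0$.
- In strict mode, $y=x-f$ and $\alpha=tf(1-cr)$.

Since $tx(1-c)=1$, Lemma B.2 gives in both modes
$$\Pr[L_i(z)\ge y]\le e^{-(1-\alpha)z}.\tag{1}$$

**Lemma B.3.** Suppose $y>0$ and $\alpha<1$, and put $\rho=rf/x$. There is a random variable $W\ge0$ with $\mathbb EW\le t/(1-\alpha)$ such that
$$\Pr[j\text{ is kept}]\ge cr\,\mathbb EB(W)+(1-cr)\,\mathbb E\Big[1-\exp\Big(-\frac{\rho\xi}{e^W-1}\Big)\Big].\tag{2}$$
The expression in brackets is read as $1$ when $W=0$. In particular,
$$\Pr[j\text{ is kept}]\ge cr\,B\Big(\frac t{1-\alpha}\Big).\tag{3}$$

*Proof.* Let $Z=\inf\{z>0:L_i(z)<y\text{ for all }i\in A_j\}$, and put $W=tfZ$. If $\tau_j>Z$, then every author of $j$ has load below $y$ when $j$ is scanned. So $j$ is kept.

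Each $L_i(z)$ is nondecreasing in each of the independent variables $\xi$, $-u_l$ and $-\omega_l$. Harris's inequality [Har60] states that decreasing events of independent variables are positively correlated. Together with (1), it gives
$$\Pr[Z\le z]\ge\prod_{i\in A_j}\Pr[L_i(z)<y]\ge\big(1-e^{-(1-\alpha)z}\big)^k .$$
The right side is the distribution function of the maximum of $k$ independent exponentials of rate $1-\alpha$. Hence $\mathbb EZ\le H_k/(1-\alpha)$. Since $fH_k\le1$, we get $\mathbb EW\le t/(1-\alpha)$.

The pair $(Z,\xi)$ is independent of $(u_j,\omega_j)$. Given $(Z,\xi)$, the events $\tau_j'>Z$ and $\tau_j''>Z$ are independent. Their probabilities are $crB(W)$ and $1-\exp(-\rho\xi/(e^W-1))$. Taking their union and using $B\le1$ proves (2).

For (3), drop the second term and apply Jensen's inequality to the convex decreasing function $B$. ∎

### B.3 Proof of Theorem 5.1

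For $v>0$ and $t_0=-\ln\lambda(v)$, the definition of $\lambda$ reads $t_0-1+e^{-t_0}=1/v$. It follows that
$$1-\frac1{t_0v}=\frac{1-e^{-t_0}}{t_0}\in(0,1),\qquad\Big(1-\frac1{t_0v}\Big)B(t_0)=\lambda(v).\tag{4}$$

**Part 1.** Take $t=-\ln\lambda(x)$. Then (3) and (4) give probability at least $crB(t)=\lambda(x)r$.

**Part 2.** Take $t_0=-\ln\lambda(x-\phi)$ and $t=t_0/(1+t_0\phi)$. Then $\alpha\le t\phi<1$ and $t/(1-\alpha)\le t_0$. Also
$$c=\Big(1-\frac\phi x\Big)\Big(1-\frac1{t_0(x-\phi)}\Big)>0.$$
Now (3) and (4) give the claim.

**Part 3.** Write $\lambda=\lambda(x)$ and take $t=-\ln\lambda$. Since $0.3-1+e^{-0.3}>1/25$, we have $t\le0.3$. Since $f\le1$, we have $\alpha\le t(1-cr)\le t$. We bound the two terms of (2) separately.

*Step 1: The loss in the first term.* Differentiation gives
$$B'(t)=-\frac{e^t(t-1+e^{-t})}{(e^t-1)^2},\qquad\text{so}\qquad cB'(t)=-\frac1{xt(e^t-1)}.$$
Bound $B$ below by its tangent at $t$, and use $\mathbb EW-t\le t\alpha/(1-\alpha)$. This gives
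$$cr\,\mathbb EB(W)\ge\lambda r-\frac{r\alpha}{x(e^t-1)(1-\alpha)}=\lambda r-(1-cr)\rho\,\frac{B(t)}{1-\alpha}.$$
Moreover,
$$\frac{B(t)}{1-\alpha}\le\frac1{(1+t/2)(1-t)}\le\frac1{1.15\cdot0.7}<\frac54 .$$
So the first term of (2) is at least $\lambda r-\frac54(1-cr)\rho$.

*Step 2: The gain in the second term.* For $a\ge0$ we have $1-e^{-a}\ge a/(1+a)$, and the function $a/(1+a)$ is $1$-Lipschitz. For $W>0$, the bounds on $B$ give $0\le1/W-1/(e^W-1)\le1/2$. Therefore
$$1-\exp\Big(-\frac{\rho\xi}{e^W-1}\Big)\ge\frac{\rho\xi}{W+\rho\xi}-\frac{\rho\xi}2 .$$
This also holds when $W=0$.

The variables $W$ and $\xi$ are dependent, so we use the Cauchy–Schwarz inequality:
$$\mathbb E\frac\xi{W+\rho\xi}\ge\frac{(\mathbb E\sqrt\xi)^2}{\mathbb EW+\rho}=\frac{\pi/4}{\mathbb EW+\rho}.$$
The denominator satisfies
$$\mathbb EW+\rho\le\frac t{1-t(1-cr)}+\frac rx .$$
The right side is convex in $r\in[0,1]$. At $r=0$ it equals $t/(1-t)\le3/7$. At $r=1$ it equals $t/(1-1/x)+1/x\le0.3525<3/7$. So it is at most $3/7$ throughout, and the second term of (2) is at least
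$$\Big(\frac{7\pi}{12}-\frac12\Big)(1-cr)\rho\ge\frac54(1-cr)\rho .$$

Adding the bounds from Steps 1 and 2 gives $\Pr[j\text{ is kept}]\ge\lambda r$. ∎
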